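# Recovering input nonlinearities of non-additive block-oriented systems with rational IIR dynamics by scale-dependent delays

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the recovery of a static characteristic at the input of a block-oriented system whose remaining part is unknown, nonlinear and not additive. The input is i.i.d. on an interval, with a density bounded away from zero and infinity. The output noise may be coloured. The characteristic drives a stable rational block with a nonzero pole that is fed by no other characteristic, is non-resonant, and is visible at the output. This block may be followed by smooth contracting layers and a smooth readout. Alternatively, if its state has a density after finitely many steps, it may be followed by any bounded measurable readout of finite memory.

We construct a wavelet model in which coarser scales are computed from more strongly delayed outputs. It requires a randomly drawn instrument, two sufficiently large design integers and, unless the slowest poles belong to the characteristic, a rough location of the pole. The model converges almost everywhere in probability to the true characteristic, up to gain and offset. Where the input characteristics have Hölder exponent $\alpha$, the model tuned to $\alpha$ has error $O_P(N^{-\alpha/(2\alpha+1)})$ for each fixed system. This is the optimal rate of one-dimensional regression. The results cover Hammerstein–Wiener systems with output nonlinearities that are neither continuous nor invertible.

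**Index Terms**

Block-oriented systems, Hammerstein–Wiener systems, nonparametric identification, nuisance nonlinearities, wavelet models.

## I. Introduction

Our subject is the recovery of a static characteristic placed at the input of a composite dynamical system. Neither the characteristic nor the rest of the system is known, and only the external signals are recorded.

For additive structures, the regression approach of Greblicki and Pawlak [2], [3] applies. Hasiewicz, Pawlak and Śliwiński [1] treated systems of the form $y_k=R(x_k)+\xi_k+z_k$, where $\xi_k$ collects the influence of past inputs. Their wavelet models of $R$ converge almost everywhere, at a rate that does not depend on the dynamics or the noise colour and can equal Stone's optimal rate [4]. Two limitations remain. As noted in [1], $R$ is in general a mixture of the characteristics present in the system. Moreover, a single nonlinear element behind the dynamics destroys the additive form.

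Non-additive structures have mostly been handled by modelling the whole system. Hammerstein–Wiener systems have been identified under parametric assumptions [5], or by special experiments such as the combination of random and binary excitation in [6], which is intended for short-memory filters. The closest rate result known to us is that of Horowitz and Mammen [7] for the static model $F(m_1(x^1)+\dots+m_d(x^d))$. They obtain the one-dimensional $L^2$ rate for the $m_j$ when $F$ is as smooth as the $m_j$ and $F'$ is bounded away from zero. For deeper compositions they leave the rate of the components as a conjecture. They also ask whether components of different smoothness can each be estimated at their own rate.

In this paper we show that an input characteristic can be estimated at its own rate, without estimating the nonlinear part of the system that follows it, when it drives a rational block of infinite memory. The block needs a private, non-resonant and visible pole, and the subsequent part must satisfy one of the two regularity conditions of Section II. Infinite memory is essential, so the static questions of [7] are not settled here. The method rests on three facts.

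1. The regression of the output on an input $i$ steps in the past has an expansion in exponentials of $i$. The coefficient at such a pole is the true characteristic, undistorted by the rest of the system.
2. The other significant exponentials can be removed by a filter learned from a single covariance sequence.
3. Long delays reduce the remaining distortion but amplify the noise. Coarse wavelet scales tolerate noise and fine scales tolerate distortion. Making the delay depend on the scale therefore avoids any loss in rate.

Several ingredients are borrowed. Expansions in the spectrum of a transfer operator go back to Ruelle [8], and we use Hennion's theorem [9]. Related ideas appear in the expansions of functionals of moving averages [10] and in the Koopman spectra of cascades [11]. The filter is a variant of Prony's method, analysed in the spirit of de Montessus' theorem [12]. The balancing of errors resembles multilevel Monte Carlo and multilevel extrapolation [13], [14]. To our knowledge, the identification principle, the estimator and the resulting rates are new.

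Section II specifies the systems and Section III gives examples. The algorithm is presented in Section IV and analysed in Section V. Section VI shows what can happen without the assumptions, and Section VII concludes. Technical proofs are in Appendices I–IV.

## II. Problem formulation

Let $\mu=(\mu_1,\dots,\mu_J)$ be the input characteristics and put $u_k=\mu(x_k)$. The state $s_k=(s_k^1,\dots,s_k^p)$ consists of $p\ge1$ finite-dimensional layers:

$$s_k^1=A_1s_{k-1}^1+Bu_k,\qquad s_k^l=G_l(u_k,s_{k-1}^1,\dots,s_{k-1}^l),\quad 2\le l\le p. \tag{1}$$

We abbreviate (1) as $s_k=T(s_{k-1},u_k)$. For some $q\ge0$, the scalar output is

$$y_k=F(x_k,\dots,x_{k-q+1},s_{k-q})+z_k. \tag{2}$$

The system is in steady state. All its matrices, functions and dimensions are unknown. We assume the following.

**A1.** The $x_k$ are i.i.d. on $[0,1]$, with an unknown density $f$ such that $0<\delta\le f\le M_f$.

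**A2.** The function $\mu$ is bounded and Borel, and $\mu_1$ is not almost everywhere constant.

**A3.** The noise $\{z_k\}$ is stationary, centred and independent of the input, with absolutely summable covariances.

**A4.** The $G_l$ are $C^\infty$. In suitable norms, $\|A_1\|\le\kappa_1<1$ and $\|\partial G_l/\partial s^l\|\le\kappa_l<1$ everywhere.

**A5.** The readout $F$ is Borel and bounded on bounded sets, and one of the following holds.

- (a) $F$ is $C^\infty$ in $s$, and each of its $s$-derivatives is bounded on bounded sets.
- (b) $p=1$, $A_1$ is invertible, and $\sigma_n=\sum_{i=0}^{n-1}A_1^iBu_{-i}$ has a Lebesgue density for some $n=L$.

Layer 1 is called *linear*, as is any layer for which $\partial G_l/\partial s^l$ is a constant matrix $A_l$. The eigenvalues of the matrices $A_l$ are the *poles*. The other layers may contain nonlinear feedback.

For $\ell\ge q$ and a bounded Borel *instrument* $b$, define the delayed regressions by

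$$W_k=y_k\,b(x_k,\dots,x_{k-\ell+1}),\qquad R_i(x)=\mathsf E[W_{k+\ell+i}\mid x_k=x]-\mathsf EW_k. \tag{3}$$

Below, $C$ and $c$ denote positive constants that may depend on the system and the design, but not on the sample size, delay or scale.

**Proposition 1:** Assume A1–A5. Let $0<\epsilon<1$, let $r\ge1$ be an integer, and let $U$ be a closed ball containing the range of $\mu$. For all $i\ge0$ and almost all $x$,

$$R_i(x)=\sum_{\epsilon<|\nu|<1}\nu^iH_\nu(i,\mu(x))+\bar H_i(\mu(x)),\qquad \|\bar H_i\|_{C^r(U)}\le C(1+i)^C\epsilon^i. \tag{4}$$

The sum extends over finitely many complex $\nu$. Each $H_\nu$ is a polynomial in $i$ with coefficients in $C^r(U)$.

We delete the coefficients that vanish at $\mu(x)$ for almost all $x$, and call the remaining numbers $\nu$ the *modes*. Expansions in exponential polynomials are unique, so the modes are determined by $\{R_i\}$. Our last assumption ties one of them to $\mu_1$.

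**A6.** There is a *marker* of $\mu_1$, that is, an eigenvalue $\rho\ne0$ of $A_1$ with three properties.

- (i) *Private:* every generalized left eigenvector of $A_1$ for $\rho$ annihilates columns $2,\dots,J$ of $B$.
- (ii) *Non-resonant:* $\rho$ is neither a pole of a later layer nor a product of two or more poles, repetitions allowed. Also, $|\rho|>\kappa_l$ for each layer that is not linear.
- (iii) *Visible:* $\rho$ is a mode for some $\ell$ and $b$.

Condition (i) is empty if $J=1$. Condition (ii) is automatic if $|\rho|$ is the spectral radius of $A_1$ and exceeds $\kappa_2,\dots,\kappa_p$.

**Proposition 2:** Assume A1–A5 and let $\rho$ satisfy (i) and (ii). Every mode of modulus at least $|\rho|$ is a product of one or more poles. Moreover, for some scalar polynomial $\pi$,

$$H_\rho(i,\mu(x))=\pi(i)\,[\mu_1(x)-\mathsf E\mu_1(x_1)]. \tag{5}$$

Both propositions are proved in Appendix I. Our aim is to recover $\mu_1$ up to gain and offset, which can always be absorbed by the rest of the system.

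## III. Examples of systems

The next result, proved in Appendix II, shows that a pole is visible if a free motion of the block in that mode reaches the output.

**Proposition 3:** Assume A1–A5. Let $(A_1,B)$ be controllable, let $\rho$ satisfy (i) and (ii), and let $e$ be an eigenvector of $A_1$ for $\rho$.

(a) Under A5(a), suppose that $|\rho|>\kappa_l$ for $l\ge2$. Let $V_k$ be the bounded stationary solution of

$$\rho V_k=D_sT(s_{k-1},u_k)V_{k-1},\qquad V_k^1=e.$$

Then $\rho$ is visible unless $D_sF(x_k,\dots,x_{k-q+1},s_{k-q})V_{k-q}=0$ almost surely.

(b) Under A5(b), let $\Omega$ be the union of the open balls that lie in the support of $\sigma_n$ for all large $n$. Then $\rho$ is visible unless, for almost all $\mathbf x\in[0,1]^q$, the distributional derivative $\partial_eF(\mathbf x,\cdot)$ vanishes on $\Omega$.

*Hammerstein–Wiener system:* Let

$$v_k=\sum_{i\ge0}\lambda_i\mu(x_{k-i}),\qquad y_k=\theta(v_k)+z_k, \tag{6}$$

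where the filter is stable, rational and not FIR. Suppose that one of the following holds.

- **(H1)** $\theta$ is Borel and locally bounded, $\theta(v_k)$ is not almost surely constant, and $\mu(x_1)$ has a density whose support is an interval.
- **(H2)** $\theta$ is $C^\infty$ and $\theta'(v_k)$ is not almost surely zero.

The condition on $\mu$ in (H1) holds for every continuous, piecewise $C^1$ characteristic with $\mu'\ne0$ almost everywhere. The output element may then be a relay, a quantizer or a nowhere continuous function.

For some $q$ we can write $\lambda_{q+i}=\mathbf c^TA_1^iB$, with a minimal realization and $A_1$ invertible. Then $F=\theta(a(\mathbf x)+\mathbf c^Ts)$, where $a(\mathbf x)$ is the sum of the first $q$ terms of $v_k$. Controllability gives A5(b) under (H1), while (H2) gives A5(a).

We claim that every pole of maximal modulus is a marker. Only visibility needs proof. Observability gives $\mathbf c^Te\ne0$, so Proposition 3(a) settles (H2).

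Under (H1), the supports of $\sigma_n$ are convex and converge in the Hausdorff metric to the support of $s_0$. Hence $\Omega$ is the interior of the latter. If $\rho$ were invisible, $\theta'$ would vanish on $a(\mathbf x)+\mathbf c^T\Omega$ for almost all $\mathbf x$. These open intervals cover the interior of the support of $v_k$, which is an interval. Since $v_k$ has a density, $\theta(v_k)$ would be constant, contrary to (H1).

*Uryson system with a nonlinear junction:* Let $y_k=\theta(v_k^1,\dots,v_k^J)+z_k$, where $\theta$ is $C^\infty$ and $v^j$ is the response of a stable rational block to $\mu_j(x_k)$. Take a nonzero pole of the first branch that is shared with no other branch and is not a product of two or more poles. By Proposition 3(a), it is a marker unless $\partial_1\theta(v_k^1,\dots,v_k^J)=0$ almost surely. Thus each branch having such a pole is recovered separately. The Uryson system of [1] is the case where $\theta$ is a sum.

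*Cascade of arbitrary depth:* Let

$$v^1=\Lambda_1\mu(x),\qquad v^l=\Lambda_l\theta_{l-1}(v^{l-1}),\qquad y=\theta_p(v^p)+z.$$

Here the blocks $\Lambda_l(\zeta)=\sum_i\lambda_{li}\zeta^{-i}$ are stable and rational, the $\theta_l$ are $C^\infty$, and $\theta_l'(v_k^l)\ne0$ almost surely. Let $\rho\ne0$ be a pole of $\Lambda_1$ of maximal modulus. Suppose that the later blocks have only poles of smaller modulus and do not vanish at $\rho$. Then $\rho$ is a marker.

Indeed, the variable in Proposition 3(a) is obtained from a nonzero constant by alternately multiplying by $\theta_l'(v_k^l)$ and applying the stable filter $\{\lambda_{l+1,i}\rho^{-i}\}$. Neither operation annihilates a nonzero bounded stationary function of the inputs. For the filter, this is because its frequency response is nonzero at frequency zero and almost everywhere, while a centred stationary function of i.i.d. variables has a spectral density.

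## IV. Identification algorithm

Choose a smoothness index $\alpha>0$, integers $\ell$ and $\gamma\ge1$, and a vector $\vartheta=(\vartheta_0,\dots,\vartheta_\ell)$. Put

$$b=\exp\Big(\sum_{j=1}^{\ell}\vartheta_jx_{k-j+1}\Big),\qquad \chi(x)=e^{\vartheta_0x},$$

$$\epsilon=2^{-\gamma(\alpha+1/2)},\qquad I=\Big\lfloor\frac{\log_2N}{\gamma(2\alpha+1)}\Big\rfloor,\qquad K=\gamma I,\qquad m_i=K-\gamma i. \tag{7}$$

Thus $2^K\asymp N^{1/(2\alpha+1)}$ and $N^{-1/2}\le\epsilon^I\le CN^{-1/2}$. We use $N+\ell+3I$ measurements to estimate

$$\mu^*(x)=\frac{\mu_1(x)-\mathsf E\mu_1(x_1)}{\operatorname{cov}(\mu_1(x_1),\chi(x_1))}. \tag{8}$$

Let $\Delta_m$ be the dyadic interval of length $2^{-m}$ containing the estimation point $x$. For numbers $Y_1,\dots,Y_N$, let $\mathcal L_m[Y_k]$ be the value at $x$ of the least-squares polynomial of degree less than $\alpha$ fitted to the pairs $(x_k,Y_k)$ with $x_k\in\Delta_m$. Let $S$ denote the shift of delays, $(S\tau)_i=\tau_{i+1}$.

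**Step 1:** With $\bar W=N^{-1}\sum_{k=1}^NW_{k+\ell}$, compute

$$\hat\tau_i=N^{-1}\sum_{k=1}^N(W_{k+\ell+i}-\bar W)\chi(x_k),\qquad 0\le i\le3I.$$

**Step 2:** Find a real monic polynomial $\hat Q$ of the smallest degree, at most $I$, whose coefficients have absolute sum at most $2^{\deg\hat Q}$ and for which

$$|(\hat Q(S)\hat\tau)_i|\le e^{\sqrt I}\epsilon^I,\qquad I\le i\le2I. \tag{9}$$

For each degree this is a linear feasibility problem. Select a root $\hat\rho$ by rule D4 below, and write

$$\hat Q_1(\zeta)=\hat Q(\zeta)/(\zeta-\hat\rho)=\sum_jc_j\zeta^j.$$

**Step 3:** For $0\le i\le I$ put $\hat t_i=(\hat Q_1(S)\hat\tau)_i$. Set $w_i=1/\hat t_i$ if

$$|\hat t_i|\,|\hat\rho|^{I-i}>|\hat t_I|/2, \tag{10}$$

and $w_i=0$ otherwise. Form the filtered outputs

$$Y_k^{(i)}=w_i\sum_jc_j(W_{k+\ell+i+j}-\bar W).$$

**Step 4:** Compute the model

$$\hat\mu(x)=\operatorname{Re}\Big\{\mathcal L_0[Y_k^{(I)}]+\sum_{i=0}^{I-1}(\mathcal L_{m_i}-\mathcal L_{m_{i+1}})[Y_k^{(i)}]\Big\}. \tag{11}$$

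Ties are broken measurably. If a step cannot be carried out, we set $\hat\mu=0$.

*Remark 1:* The differences in (11) are details in Alpert's compactly supported multiwavelets [15], orthogonalized with respect to the empirical input distribution. For $\alpha\le1$ they are Haar details. Local least squares is a known way to avoid the smoothness of $f$ that ratio models require; see [16].

*Example 1:* In (6), let $\lambda_i=\rho^i$, $\mathsf Eu_k=0$, $\theta(v)=v+v^2$, $b=1$ and $\ell=0$. Then

$$R_i=\rho^i\mu+\rho^{2i}(\mu^2-\mathsf Eu_k^2).$$

The ordinary regression $R_0$ is distorted, but $R_{i+1}-\rho^2R_i$ is proportional to $\mu$. For $\theta(v)=v^2$ the mode $\rho$ disappears. Any instrument $b(x_k)$ with $\mathsf E[b(x_k)u_k]\ne0$ restores it.

## V. Convergence analysis

We call the design *admissible* if the following conditions hold.

- **D1.** $\ell\ge q$, and $\rho$ is a mode for the instrument $b$.
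- **D2.** Every retained coefficient $H$ of the polynomials $H_\nu$ in (4) satisfies $\mathsf E[H(\mu(x_1))\chi(x_1)]\ne0$.
- **D3.** $h:=2^{-\gamma/2}/|\rho|<1$.
- **D4.** The root $\hat\rho$ is the one nearest to a given point that is closer to $\rho$ than to any other mode. Alternatively, $\rho$ has maximal modulus among the modes, all modes of that modulus are markers of $\mu_1$, and $\hat\rho$ is a root of largest modulus.

By Proposition 2, the second rule in D4 applies to the Hammerstein–Wiener systems and the cascades of Section III. Conditions D1 and D2 imply that the denominator in (8) is nonzero. The next lemma shows that they are met by drawing $\vartheta$ from any density.

**Lemma 1:** Under A1–A6, conditions D1 and D2 hold for every sufficiently large $\ell$ and almost every $\vartheta\in\mathbb R^{\ell+1}$.

The proof is in Appendix II. In the rest of this section, A1–A6 hold, the design is admissible, and $r=\lceil\alpha\rceil$.

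### A. Convergence of the models

We need two bounds, proved in Appendices III and IV.

**Lemma 2:** Fix $x$. There is an event $\mathcal E$, of probability tending to one, such that the following holds for all $m\le K$. The variables $\zeta_{m,i}=\mathcal L_m[W_{k+\ell+i}-\bar W-R_i(x_k)]$ satisfy

$$\mathsf E\,|\zeta_{m,i}|1_{\mathcal E}\le C\big((1+i)2^m/N\big)^{1/2}. \tag{12}$$

On $\mathcal E$, for all sequences $Y_k$ and all $H\in C^r(U)$,

$$|\mathcal L_m[Y_k]|\le C\max_{x_k\in\Delta_m}|Y_k|, \tag{13}$$

$$|\mathcal L_m[H(\mu(x_k))]-H(\mu(x))|\le C\|H\|_{C^r(U)}\,\omega_m, \tag{14}$$

where $\omega_m=2^mN^{-1}\sum_{x_k\in\Delta_m}|\mu(x_k)-\mu(x)|$.

**Lemma 3:** Put $\Gamma_i=e^{3\sqrt i}(\epsilon/|\rho|)^i$. With probability tending to one, the degree and coefficients of $\hat Q_1$ are bounded by $C$, and for all $0\le i\le I$,

$$|w_i|\le C|\rho|^{-i},\qquad w_i(\hat Q_1(S)R)_i=\mu^*+\Xi_i\circ\mu\ \text{ a.e.},\qquad \|\Xi_i\|_{C^r(U)}\le C\Gamma_i. \tag{15}$$

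On the intersection of these two events,

$$\mathcal L_m[Y_k^{(i)}]=\mathcal L_m[\mu^*(x_k)]+\mathcal L_m[\Xi_i(\mu(x_k))]+w_i\sum_jc_j\zeta_{m,i+j}. \tag{16}$$

Insert (16) into (11). The first terms telescope to $\mathcal L_K[\mu^*(x_k)]$, to which (14) applies because $\mu^*$ is affine in $\mu$. In each difference of the second terms, the value $\Xi_i(\mu(x))$ cancels. Since $\Gamma_i\le C\Gamma_{i+1}$, we obtain

$$|\hat\mu(x)-\mu^*(x)|\le C\Big(\Gamma_I+\sum_{i=0}^I\Gamma_i\,\omega_{m_i}\Big)+Z_N. \tag{17}$$

Here $Z_N$ bounds the third terms and is set to zero outside the two events. By (12), (15) and D3,

$$\mathsf EZ_N\le C(2^K/N)^{1/2}\sum_{i\ge0}(1+i)^{1/2}h^i\le CN^{-\alpha/(2\alpha+1)}. \tag{18}$$

The bounds in (15) are deterministic, and (14) holds simultaneously for all $H$. It therefore does not matter that the filter and the fits use the same data.

**Theorem 1:** Under A1–A6 and for an admissible design, $\hat\mu(x)\to\mu^*(x)$ in probability at every Lebesgue point of $\mu$, and hence for almost all $x\in[0,1]$.

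*Proof:* We have $\mathsf E\omega_m\le M_f2^m\int_{\Delta_m}|\mu(t)-\mu(x)|\,dt$. This is bounded in $m$ and tends to zero at a Lebesgue point. For each fixed $i$, $m_i\to\infty$ as $N\to\infty$, and $\sum_i\Gamma_i<\infty$. Dominated convergence in (17), together with (18), gives the claim. ∎

### B. Rate of convergence

Write $g\in C^\beta(x)$ if $g$ is bounded and $|g(t)-\pi(t)|\le C|t-x|^\beta$ near $x$ for a polynomial $\pi$ of degree less than $\beta$. After enlarging $C$, the inequality holds on all of $[0,1]$.

**Theorem 2:** Assume A1–A6 and an admissible design. If $\mu_1,\dots,\mu_J\in C^\beta(x)$ with $0<\beta\le\alpha$, then

$$\hat\mu(x)=\mu^*(x)+O_P\big(N^{-\beta/(2\alpha+1)}\big). \tag{19}$$

In particular, for $\beta=\alpha$ the error is $O_P(N^{-\alpha/(2\alpha+1)})$.

*Proof:* Let $\pi$ be the vector of approximating polynomials, and choose $U$ to contain its range as well. Then

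$$|H(\mu(t))-H(\pi(t))|\le C\|H\|_{C^1(U)}|t-x|^\beta.$$

The function $H\circ\pi$ differs from its Taylor polynomial of degree $r-1$ at $x$ by at most $C\|H\|_{C^r(U)}|t-x|^r$. The fit $\mathcal L_m$ reproduces this polynomial. By (13), inequality (14), and hence (17), holds with $2^{-m\beta}$ in place of $\omega_m$.

Since $\epsilon/|\rho|=2^{-\gamma\alpha}h$,

$$\Gamma_i2^{-m_i\beta}\le2^{-K\beta}e^{3\sqrt i}h^i.$$

The case $i=I$ also bounds $\Gamma_I$, because $m_I=0$. The series $\sum_ie^{3\sqrt i}h^i$ converges, so (17) and (18) yield (19). ∎

**Corollary 1:** Consider the Hammerstein–Wiener system (6) with stable rational dynamics that are not FIR. Assume A1–A3 and either (H1) or (H2). Take any sufficiently large $\ell$ and $\gamma$, almost any $\vartheta$, and a root of largest modulus in Step 2. Then $\hat\mu\to\mu^*$ in probability almost everywhere, and the error is $O_P(N^{-\alpha/(2\alpha+1)})$ at each $x$ with $\mu\in C^\alpha(x)$.

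*Proof:* Combine Section III, Lemma 1 and Theorems 1 and 2. ∎

The exponent $\alpha/(2\alpha+1)$ cannot be improved uniformly over a Hölder ball, even if everything except $\mu$ is known. Take $\theta(v)=v$, $\lambda_i=\rho^i$ and $z_k=\rho z_{k-1}+\varepsilon_k$, with white Gaussian $\varepsilon_k$. Apart from the first sample, the data are then equivalent to the ordinary regression

$$y_k-\rho y_{k-1}=\mu(x_k)+\varepsilon_k,$$

to which Stone's lower bound [4] applies. The two constants in (8) are estimable there at rate $N^{-1/2}$ and do not affect this conclusion.

### C. Rough nuisance characteristics and the choice of scale

Theorem 2 asks for local smoothness of all input characteristics. If the others are only measurable, a model with a single delay loses arbitrarily little in the exponent.

**Theorem 3:** Assume A1–A6, an admissible design and $\mu_1\in C^\alpha(x)$. For every $\eta>\log_2(1/|\rho|)/(\gamma(2\alpha+1))$,

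$$\operatorname{Re}\mathcal L_K[Y_k^{(I)}]=\mu^*(x)+O_P\big(N^{-\alpha/(2\alpha+1)+\eta}\big).$$

*Proof:* Use (16) with $m=K$ and $i=I$. By (12), (13) and (15), its three terms contribute errors of orders $2^{-K\alpha}$, $\Gamma_I$ and $|\rho|^{-I}(I2^K/N)^{1/2}$. It remains to substitute (7). ∎

When the smoothness is unknown, one may take $\alpha=1$, which corresponds to the rule $K\approx\frac13\log_2N$ proposed in [1]. Theorem 1 still applies. Theorem 2 gives the rate $N^{-1/3}$ at Lipschitz points and $N^{-\beta/3}$ at points of exponent $\beta<1$.

## VI. Role of the assumptions

In each of the following situations the characteristic is not determined by the data.

*Finite memory.* For $y_k=\operatorname{sgn}(\mu(x_k)-\mu(x_{k-1}))+z_k$, all strictly increasing $\mu$ give the same output. Thus Corollary 1 is false for FIR dynamics.

*A discrete inner signal with a rough readout.* In (6), let $\lambda_i=10^{-i}$. Let $\mu$ take the values $0,1,2$, and $\tilde\mu$ the values $0,1,3$, on the three thirds of $[0,1]$. Replacing each decimal digit 3 by 2 defines a Borel map $\psi$ with $\psi(\tilde v_k)=v_k$. The pairs $(\mu,\theta)$ and $(\tilde\mu,\theta\circ\psi)$ give the same output, although $\mu$ and $\tilde\mu$ are not affinely related. The density condition in A5(b) therefore cannot simply be dropped.

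*Shared poles.* If two characteristics are added before entering one block, as in the two-segment system of [1], only their sum affects the output.

We do not claim that non-resonance is necessary.

## VII. Conclusions

Under A1–A6, a true input characteristic can be recovered at the one-dimensional rate even though the rest of the system acts non-additively. The rate does not depend on the depth of the system, the dimension of its state, the smoothness of the input density or the colour of the noise. Under A5(b), it does not depend on the smoothness of the readout either.

The results concern the first layer, bounded inputs and rational dynamics. They hold for each fixed system, with constants that are not uniform over the class. The integers $\ell$ and $\gamma$ must exceed system-dependent thresholds, for which we give no data-driven rule. Since $I$ grows only logarithmically, the asymptotic regime may require very long records. We make no claim about performance on small samples.

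## Appendix I. Expansion of the delayed regressions

Choosing radii layer by layer, we find a product $\mathcal K$ of closed balls with $T(\mathcal K\times U)\subset\operatorname{int}\mathcal K$. The Jacobian $D_sT$ is block triangular, with bounded off-diagonal blocks. After rescaling the norms of the layers, $\|D_sT\|\le\kappa<1$ on $\mathcal K\times U$, where $\kappa\ge\max_l\kappa_l$. The steady state $s_k$ thus lies in $\mathcal K$ and is a function of $x_k,x_{k-1},\dots$.

Increase $r$ so that $\kappa^r<\epsilon$. Under A5(a), let $\mathcal B=C^r(\mathcal K)$. Under A5(b), let $\mathcal B$ be the space of bounded Borel functions on $\mathcal K$ with the supremum norm. Functions are complex-valued. Define

$$P\Phi(s)=\mathsf E\,\Phi(T(s,u_1)).$$

**1. The spectrum under A5(a).** The chain rule gives

$$\|P^n\Phi\|_{C^r}\le C\kappa^{rn}\|\Phi\|_{C^r}+C_n\|\Phi\|_{C^{r-1}}.$$

We use Hennion's theorem [9]: if a bounded operator on a Banach space satisfies $\|P^n\Phi\|\le r_n\|\Phi\|+C_n|\Phi|$, and the unit ball is precompact in the norm $|\cdot|$, then its essential spectral radius is at most $\liminf r_n^{1/n}$. By the Arzelà–Ascoli theorem, this radius is here at most $\kappa^r$.

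**2. The spectrum under A5(b).** If $g$ is the density of $\sigma_L$, then

$$P^L\Phi(s)=\int_{\mathcal K}\Phi(t)g(t-A_1^Ls)\,dt.$$

Translation is continuous in $L^1$, so $P^L$ is compact by the Arzelà–Ascoli theorem.

Write $g=g_1+g_2$ with $g_1\in C_c^\infty$ and $\|g_2\|_1\le\kappa^{rL}$, and correspondingly $P^L=P_1+P_2$. Then

$$P^{Ln}=P_2^n+\sum_{j=0}^{n-1}P^{L(n-1-j)}P_1P_2^j.$$

The operator $P_1$ maps $\mathcal B$ boundedly into $C^r$, and $P$ contracts $r$th derivatives by $\kappa^r$. By Taylor's formula, $P^{Ln}\Phi$ lies within $Cn\kappa^{rLn}\|\Phi\|$ of the polynomials of degree less than $r$. These polynomials form an invariant subspace, and the operator induced on the quotient has spectral radius at most $\kappa^r$. Hence all generalized eigenfunctions with $|\nu|>\kappa^r$ are polynomials.

The state $s_0$ has a $C^\infty$ density. Indeed, its characteristic function is $\prod_{n\ge0}\hat g((A_1^{Ln})^T\xi)$. By invertibility, $|(A_1^{Ln})^T\xi|\ge c^n|\xi|$ for some $0<c<1$. Fix $0<a<1$. By the Riemann–Lebesgue lemma, at least $\log|\xi|/\log(1/c)-C_a$ factors have modulus at most $a$. As $a$ is arbitrary, the product decays faster than every power of $|\xi|$.

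**3. Proof of Proposition 1.** In both cases, the spectrum of $P$ in $|\nu|\ge\epsilon$ consists of finitely many eigenvalues, with finite-rank spectral projections $\Pi_\nu$ onto $C^r$ functions. The remaining spectrum lies in a disc of smaller radius.

Contraction gives $P^n\phi\to\mathsf E\phi(s_0)$ uniformly for continuous $\phi$. Thus 1 is the only eigenvalue with $|\nu|\ge1$, and its generalized eigenspace consists of the constants. For some $\kappa_0<1$, therefore,

$$\|P^n\Phi-\mathsf E\Phi(s_0)\|_{\mathcal B}\le C\kappa_0^n\|\Phi\|_{\mathcal B}. \tag{20}$$

Let $\Phi_b(s)$ be the expectation of $W_k$ when the system is started from $s_{k-\ell}=s$. By A5, $\|\Phi_b\|_{\mathcal B}\le C\,\mathsf E|b|$. Put

$$\mathcal J\Phi(u)=\mathsf E\Phi(T(s_0,u))-\mathsf E\Phi(s_0).$$

The map $\mathcal J:\mathcal B\to C^r(U)$ is bounded. This follows from the chain rule in case (a), and from the smooth density of $A_1s_0$ in case (b). Independence of the inputs gives

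$$R_i=(\mathcal JP^i\Phi_b)\circ\mu.$$

Finally, $P^i=\sum_{|\nu|>\epsilon}P^i\Pi_\nu+O((1+i)^C\epsilon^i)$ in operator norm, and $\mathcal J$ annihilates constants. This proves (4), with $\nu^iH_\nu(i,\cdot)=\mathcal JP^i\Pi_\nu\Phi_b$. ∎

**4. Proof of Proposition 2.** Take $\epsilon<|\rho|$. Let $\phi\ne0$ be a $C^r$ function of $s^1,\dots,s^l$ with $(P-\nu)^n\phi=0$ and $|\nu|\ge|\rho|$. Denote differentiation in $s^l$ by $D_l$.

If layer $l$ is not linear, then

$$D_lP\phi=\mathsf E\big[(D_l\phi\circ T)\,\partial G_l/\partial s^l\big].$$

The operator acting here on $D_l\phi$ has norm at most $\kappa_l<|\nu|$. Hence $D_l\phi=0$, and we put $a=0$.

If layer $l$ is linear, then $D_l^jP\phi=M_jPD_l^j\phi$, where $M_j=(A_l^T)^{\otimes j}$. For $j=r$, the same norm argument gives $D_l^r\phi=0$. Thus $\phi$ is a polynomial in $s^l$ of some degree $a<r$. Its coefficients are $C^r$, since they are linear combinations of its values at finitely many points $s^l$.

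The tensor $\psi=D_l^a\phi\ne0$ depends only on the earlier layers, and $(M_aP-\nu)^n\psi=0$. In a basis that makes $M_a$ lower triangular, the first nonzero coordinate $\psi_1$ of $\psi$ satisfies $(\lambda P-\nu)^n\psi_1=0$. Here $\lambda$ is a product of $a$ eigenvalues of $A_l$. Consequently $\lambda\ne0$, and $\psi_1$ is a generalized eigenfunction for $\nu/\lambda$, whose modulus is again at least $|\rho|$.

Descending through the layers ends with a constant, whose eigenvalue is 1. Hence $\nu$ is a product of poles, with exactly $a$ factors from layer $l$. This proves the first assertion.

For $\nu=\rho$, non-resonance forces $a=0$ successively in layers $p,\dots,2$, and $a=1$ in layer 1. Also $\mathsf E\phi(s_0)=0$, because $\rho\ne1$. Therefore

$$\Pi_\rho\Phi_b(s)=w^T(s^1-\mathsf Es_0^1),\qquad \mathcal JP^i\Pi_\rho\Phi_b(u)=w^TA_1^iB(u-\mathsf Eu_1), \tag{21}$$

where $w$ lies in the generalized left eigenspace of $A_1$ for $\rho$. By A6(i), only the first coordinate of $u$ appears in (21). This gives (5). ∎

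## Appendix II. Visibility and the choice of instruments

*Proof of Proposition 3:* It suffices to find a bounded functional $\eta$ on $\mathcal B$ with $\eta P=\rho\eta$ and $\eta(\Phi_b)\ne0$ for some $b$. The resolvent formula then gives $\eta\Pi_\rho=\eta$, so $w\ne0$ in (21). By controllability, $w^TA_1^iB$ is not zero for all $i$. By A2 and A6(i), $\rho$ is then a mode.

(a) The equation for $V_k$ is solved layer by layer by geometric series, and $V_k$ depends only on the inputs up to time $k$. Set

$$\eta(\Phi)=\mathsf E[D\Phi(s_0)V_0].$$

The chain rule and stationarity give $\eta P=\rho\eta$ and

$$\eta(\Phi_b)=\rho^{\ell-q}\,\mathsf E[b\,D_sF\,V_{k-q}].$$

If this vanishes for all $\ell$ and $b$, martingale convergence shows that $D_sF\,V_{k-q}=0$ almost surely.

(b) Let $\eta(\Phi)$ be the derivative of $t\mapsto\mathsf E\Phi(s_0+t)$ at $t=0$ in the direction $e$, extended linearly to complex directions. This functional is bounded because $s_0$ has a smooth density. Since $\mathsf E(P\Phi)(s_0+t)=\mathsf E\Phi(s_1+A_1t)$, we have $\eta P=\rho\eta$.

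Suppose that $\eta(\Phi_b)=0$ for all instruments. Take $b=b_1b_2$, where $b_1$ depends on the last $q$ inputs and $b_2$ on the preceding $n$. Put

$$\Psi(s)=\mathsf E[b_1(\mathbf x)F(\mathbf x,s)],\qquad \Psi_n(t)=\mathsf E\Psi(t+A_1^ns_0).$$

Each $\Psi_n$ is smooth, and $\eta(\Phi_b)=\rho^n\mathsf E[b_2\,\partial_e\Psi_n(\sigma_n)]$. Since $b_2$ is arbitrary, $\partial_e\Psi_n$ vanishes on the support of $\sigma_n$. As $\Psi_n\to\Psi$ in distributions, $\partial_e\Psi=0$ on $\Omega$. Varying $b_1$ and using a countable dense family of test functions, we obtain $\partial_eF(\mathbf x,\cdot)=0$ on $\Omega$ for almost all $\mathbf x$. ∎

*Proof of Lemma 1:* Increasing $\ell$ while keeping $b$ only shifts the sequence $R_i$. Hence for each large $\ell$, some instrument has $\rho$ as a mode.

Each coefficient in (4), composed with $\mu$, is a bounded linear function of $b\in L^1$ with values in $L^2(f)$. The exponential instruments span a dense subspace of $L^1$ and depend analytically on $(\vartheta_1,\dots,\vartheta_\ell)$. Some coefficient at $\rho$ is therefore a nonzero analytic function of these parameters. Its zero set is null, which gives D1.

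For a fixed instrument, only countably many nonzero coefficients $H\circ\mu$ occur as $\epsilon\downarrow0$. For each of them, $\mathsf E[H(\mu(x_1))e^{\vartheta_0x_1}]$ is a nonzero entire function of $\vartheta_0$. Thus D2 fails for at most countably many $\vartheta_0$. Fubini's theorem completes the proof. ∎

## Appendix III. Variance error and local fits

We first show that for every bounded function $g$,

$$\operatorname{var}\Big(N^{-1}\sum_{k=1}^NW_{k+\ell+i}\,g(x_k)\Big)\le C(1+i)N^{-1}\mathsf Eg^2(x_1). \tag{22}$$

By A3, the part containing the noise $z$ has variance at most $CN^{-1}\mathsf Eg^2\sum_j|\operatorname{cov}(z_0,z_j)|$.

Let $X_k$ denote the noise-free summand. For $|k-k'|\le\ell+i$, the Cauchy–Schwarz inequality gives $|\operatorname{cov}(X_k,X_{k'})|\le C\mathsf Eg^2$. The conditional mean of $X_{k'}$ given the inputs up to time $k'-1$ is $\Psi(s_{k'-1})$, where

$$\Psi(s)=\mathsf E\big[g(x_1)(P^i\Phi_b)(T(s,u_1))\big],\qquad \|\Psi\|_{\mathcal B}\le C\,\mathsf E|g|.$$

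The variable $X_k$ depends only on the inputs up to time $k+\ell+i$. For $k'-k>\ell+i$, (20) therefore bounds the covariance by $C\kappa_0^{k'-k-\ell-i-1}(\mathsf E|g|)^2$. Summation proves (22).

*Proof of Lemma 2:* Let $\varphi_m$ be the vector of Legendre polynomials of degree less than $\alpha$, orthonormal on $\Delta_m$ and zero elsewhere. Then $|\varphi_m|\le C2^{m/2}$ and

$$\mathcal L_m[Y_k]=\varphi_m(x)^T\hat\Sigma_m^{-1}N^{-1}\sum_k\varphi_m(x_k)Y_k,\qquad \hat\Sigma_m=N^{-1}\sum_k\varphi_m(x_k)\varphi_m(x_k)^T.$$

The eigenvalues of $\mathsf E\hat\Sigma_m$ lie in $[\delta,M_f]$, and $\mathsf E\|\hat\Sigma_m-\mathsf E\hat\Sigma_m\|^2\le C2^m/N$. Let $\mathcal E$ be the event that these deviations are at most $\delta/2$ for all $m\le K$. Its probability is at least $1-C2^K/N$.

On $\mathcal E$,

$$|\mathcal L_m[Y_k]|\le C2^mN^{-1}\sum_{x_k\in\Delta_m}|Y_k|.$$

This gives (14), because constants are reproduced. It also gives (13), because $2^mN^{-1}\#\{k:x_k\in\Delta_m\}$ is a diagonal entry of $\hat\Sigma_m$.

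Finally, the vectors $\varphi_m(x_k)(W_{k+\ell+i}-\mathsf EW_k-R_i(x_k))$ are centred. By (22) and the uniform boundedness of $R_i$, their average has mean square at most $C(1+i)/N$. Also $\operatorname{var}\bar W\le C/N$. These bounds give (12). ∎

## Appendix IV. Accuracy of the filter

We prove Lemma 3. Let $d_\nu-1$ be the degree of $H_\nu$ in $i$, and put

$$Q_*(\zeta)=\prod_{|\nu|>\epsilon}(\zeta-\nu)^{d_\nu},\qquad d=\deg Q_*,$$

where the product is over the modes. It includes $\rho$ by D1 and D3. The polynomial $Q_*$ is real, and its coefficients have absolute sum at most $2^d$.

By (4) and D2,

$$\tau_i:=\mathsf E[R_i(x_1)\chi(x_1)]=\sum_\nu\nu^i\pi_\nu(i)+O((1+i)^C\epsilon^i),\qquad\deg\pi_\nu=d_\nu-1.$$

By (22), $\mathsf E|\hat\tau_i-\tau_i|\le C(1+i)^{1/2}\epsilon^I$. Markov's inequality shows that, with probability $1-O(I^{-1/2})$,

$$\max_{i\le3I}|\hat\tau_i-\tau_i|\le I^2\epsilon^I. \tag{23}$$

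We work on this event, with $N$ large. The rest of the proof is deterministic.

**1. The polynomial $\hat Q$.** By (23), $Q_*$ satisfies (9). Hence $\deg\hat Q\le d$, and the coefficients of $\hat Q$ are bounded.

If $\nabla$ is the forward difference, then for all polynomials $Q$ and $\pi$,

$$Q(S)[\nu^i\pi(i)]=\nu^i\sum_{a\ge0}\frac{Q^{(a)}(\nu)\nu^a}{a!}\nabla^a\pi(i). \tag{24}$$

Write the right side as $\nu^i\tilde\pi_\nu(i)$ when $Q=\hat Q$ and $\pi=\pi_\nu$. By (9) and (23),

$$\Big|\sum_\nu\nu^i\tilde\pi_\nu(i)\Big|\le Ce^{\sqrt I}\epsilon^I,\qquad I\le i<I+d.$$

A sequence annihilated by $Q_*(S)$ is determined linearly by $d$ consecutive values. The same bound therefore holds for the coefficients of each polynomial $j\mapsto\nu^I\tilde\pi_\nu(I+j)$. Undoing the shift by $I$ costs at most a factor $CI^d$. The polynomials $\nabla^a\pi_\nu$, $a<d_\nu$, are linearly independent, so (24) gives

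$$|\hat Q^{(a)}(\nu)|\le Ce^{2\sqrt I}(\epsilon/|\nu|)^I\le Ce^{-cI},\qquad a<d_\nu. \tag{25}$$

By Hermite interpolation, a polynomial of degree less than $d$ that obeys (25) has coefficients of order $e^{-cI}$. Since $\hat Q$ is monic, its degree must be $d$. Applying the same fact to $\hat Q-Q_*$ gives $\|\hat Q-Q_*\|\le Ce^{-cI}$.

After decreasing $c$, the roots of the two polynomials are within $Ce^{-cI}$ of each other. By D4,

$$|\hat\rho-\rho|+\|\hat Q_1-Q_*/(\zeta-\rho)\|\le Ce^{-cI}. \tag{26}$$

Under the second rule in D4, $\rho$ here denotes whichever of the finitely many markers of maximal modulus is nearest to $\hat\rho$. They all lead to the same function $\mu^*$.

For $\nu\ne\rho$, the number $|\nu-\hat\rho|$ is bounded below. By Leibniz's rule, (25) then holds for $\hat Q_1$ as well.

**2. The filtered regressions.** Apply $\hat Q_1(S)$ to (4) for $0\le i\le I$. By (24) and (25), a mode $\nu\ne\rho$ contributes a function whose $C^r(U)$ norm is at most

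$$C(1+i)^C\epsilon^i\,e^{2\sqrt I}(\epsilon/|\nu|)^{I-i}\le Ce^{3\sqrt i}\epsilon^i.$$

Here we used $\sqrt I\le\sqrt i+\sqrt{I-i}$. The remainder in (4) obeys the same bound.

The polynomial $Q_*/(\zeta-\rho)$ has a zero of order exactly $d_\rho-1$ at $\rho$. By (5) and (24), it transforms the term at $\rho$ into $a_*\rho^i\mu^*$, with a constant $a_*\ne0$. Using (26), we conclude that

$$(\hat Q_1(S)R)_i=a_i\mu^*+\tilde H_i\circ\mu, \tag{27}$$

where

$$a_i=\rho^i\big(a_*+O(I^de^{-cI})\big),\qquad \|\tilde H_i\|_{C^r(U)}\le Ce^{3\sqrt i}\epsilon^i.$$

**3. Normalization.** Integrate (27) against $\chi f$. Since $\int\mu^*\chi f=1$ and $I^2\epsilon^I\le C(1+i)^2\epsilon^i$, (23) gives

$$|\hat t_i-a_i|\le Ce^{3\sqrt i}\epsilon^i.$$

Thus $\hat t_i=\rho^i(a_*+o(1)+O(\Gamma_i))$, uniformly for $i\le I$. By (26), $|\hat\rho/\rho|^{I-i}=1+o(1)$ uniformly as well. Hence there is a constant $i_0$ such that (10) holds for $i_0\le i\le I$. Whenever (10) holds, $|w_i|\le C|\rho|^{-i}$.

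Write $\mu^*=H^*\circ\mu$, with $H^*$ affine. If (10) holds, then (15) follows with

$$\Xi_i=w_i\big(\tilde H_i+(a_i-\hat t_i)H^*\big).$$

Otherwise $i<i_0$ and $w_i=0$, and we take $\Xi_i=-H^*$. ∎
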